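# Single-commodity Robust Network Design on Random Euclidean Instances: Integrality Gap and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the single-commodity Robust Network Design problem (RND) on random Euclidean instances. The $n$ nodes are uniform in the unit square, costs are distances, and two nodes are adjacent if their distance is at most $\rho$, where $n\rho^2/\log n\to\infty$. In each of $K$ independent scenarios, a fixed fraction $\tau$ of the nodes receives random balances $\pm1$. For $2\le K\le n^{O(1)}$, we prove that the optimum has order $\sqrt{n\log n}\,(\log K)^{1/4}$ with high probability. If $K\to\infty$ and $K=n^{o(1)}$, it equals
$$(1+o(1))\sqrt{\pi\tau/8}\,\sqrt{n\log n}\,(\log K)^{1/4}.$$
The upper bound routes each scenario through its own hierarchy of parallelograms, whose shapes react to the flow already routed. The lower bound is a dual solution made of $K$ multiplicative cascades. For every $K$, the integrality gap of the natural flow formulation on these instances tends to 1 in probability.

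## 1 Introduction

A network that must serve several traffic patterns costs more than a network built for one of them. The difference, called the price of robustness [7], depends on how well the patterns can share capacity.

In the *single-commodity* Robust Network Design problem (RND), the input is an undirected graph $G=(V,E)$ with edge costs $c$ and integer balance vectors $b^1,\dots,b^K$, the *scenarios*. The task is to buy the cheapest integer capacities that can carry each scenario on its own. After orienting the edges arbitrarily, the natural flow formulation is

$$\min\sum_{e\in E}c_eu_e\tag{1}$$
$$\sum_{e\text{ leaving }i}f^q_e-\sum_{e\text{ entering }i}f^q_e=b^q_i\qquad\forall i\in V,\ q=1,\dots,K\tag{2}$$
$$|f^q_e|\le u_e,\quad u_e\in\mathbb Z_+\qquad\forall e\in E,\ q=1,\dots,K.\tag{3}$$

We write OPT for its value and LP for the value of its linear relaxation.

Álvarez-Miranda, Cacchiani, Lodi, Parriani and Schmidt [3] looked for instances on which this formulation is weak. On hypercubes with balances in $\{-1,0,1\}$, its integrality gap tends to 2. This led them to a benchmark of random geometric graphs with random balances in $\{-1,0,1\}$, on which Cplex left duality gaps of up to 30% after five hours. Their experiments leave open how large the optimum of such an instance is, how it depends on the number of scenarios, and whether the relaxation stays weak as the instances grow.

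**Contribution of the paper.** We answer these questions asymptotically, with one change to the generator. The connection radius $2/\sqrt n$ of [3] produces isolated terminals, and hence infeasible instances, for large $n$. We therefore take a radius $\rho$ with $n\rho^2/\log n\to\infty$.

Let $\tau$ be the fraction of terminals, and put
$$\Lambda=\sqrt{\pi\tau/8}\,\sqrt{n\log n}\,(\log K)^{1/4}.$$
The main result, Theorem 15, states that $\mathrm{OPT}=\Theta(\Lambda)$ with high probability for $2\le K\le n^{O(1)}$. It also states that $\mathrm{OPT}/\Lambda\to1$ in probability if $K\to\infty$ and $K=n^{o(1)}$. A single scenario costs $\Theta(\sqrt{n\log n})$, so the price of robustness is a factor of order $(\log K)^{1/4}$. This is far below the factor $\sqrt{\log K}$ suggested by the maximum of $K$ independent Gaussian loads.

Second, the restriction to polynomially many scenarios is necessary. The order of the optimum does not change between $K=n$ and $K=\exp(c(\log n)^{3/2})$ (Theorem 16).

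Third, for every $K$ the integrality gap tends to 1 in probability, and rounding the relaxation on a sparse graph is nearly optimal (Theorem 3). Thus the gap of the hypercubes does not persist in this model.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 defines the instances, bounds the integrality gap and reduces the relaxation to a Gaussian problem. Sections 4 and 5 bound that problem from above and below. Section 6 puts the bounds together, and Section 7 lists open questions.

## 2 Related Literature

Buchheim, Liers and Sanità [8] introduced RND and gave a branch-and-cut algorithm. Cacchiani et al. [9] developed a cut-set approach for finite and Hose demand sets. The problem is NP-hard with three scenarios [20]. Further worst-case results for finitely many traffic matrices appear in [18], and for polyhedral multi-commodity demands in [2]. We know of no earlier probabilistic analysis of RND with several scenarios.

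For $K=1$, our instances are random bipartite matching problems. Ajtai, Komlós and Tusnády [1] showed that a shortest matching between two sets of $s$ independent uniform points in the unit square has length $\Theta(\sqrt{s\log s})$ with high probability. Leighton and Shor [15] showed that the smallest possible longest edge has order $(\log s)^{3/4}/\sqrt s$; see [19] for a related multiscale analysis.

Ambrosio, Stra and Trevisan [4] found the sharp constant for squared distances. Recently, Armegioiu, Goldman, Grotto and Trevisan [5] determined the constant on the torus for every finite power of the distance, using stochastic control and the equation $\partial_tu=\frac12\sqrt{\det D^2u}$. Huang et al. [12] treat the linear cost of one empirical measure on the square. All these works concern one transport problem at a time. In RND the flows are coupled through the capacities, and for polynomial $K$ the optimum is governed by flow values that a given scenario takes only on a polynomially small part of the square.

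Our weight function in Section 4 satisfies $\det D^2U\le U^2$, so it gives a supersolution of the equation in [5]. The exponent $1/4$ agrees with the isotropic case of Talagrand's "ultimate matching conjecture" [21], which asks for a matching whose normalized lengths have tails $\exp(-t^4/C)$. We do not use that statement. It would give neither our constant nor our lower bound.

Hierarchical routing and hierarchical dual potentials go back to [1]. We also borrow Bourgain's almost-extension by smoothing [6], chains of Whitney squares [10], size-biasing of multiplicative cascades [13], and sharp Lipschitz truncation [16]. The versions needed here are proved below.

## 3 Random Euclidean Instances

**Definition 1.** *Fix $\tau\in(0,1]$ and radii $\rho=\rho(n)$ with $n\rho^2/\log n\to\infty$. The nodes $X_1,\dots,X_n$ are independent and uniform in $\Omega=[0,1]^2$. Nodes at distance at most $\rho$ are joined by an edge whose cost is that distance. Each scenario is uniform among the vectors with $\lfloor\tau n/2\rfloor$ entries $1$, equally many entries $-1$, and all other entries $0$. The scenarios are independent of each other and of the positions.*

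Logarithms are natural, and we abbreviate
$$N=\log n,\qquad p=\log K.$$
"With high probability" (whp) refers to $n\to\infty$, for any sequence $K=K(n)$ in the stated range. From Section 3.2 up to Theorem 15, and in the Appendix, we assume $2\le K\le n^A$ for a fixed $A$. Constants $c,C>0$ may depend on $\tau$ and $A$. Other dependencies are shown by subscripts.

### 3.1 The Integrality Gap

**Lemma 2.** *Whp every point of $\Omega$ is within $r=C\sqrt{N/n}$ of a node, and all distances in $G$ are within a factor $1+o(1)$ of the Euclidean ones.*

*Proof.* The first claim is a union bound over a grid. Given two nodes at distance $d>\rho$, cut the segment between them into $\lceil2d/\rho\rceil$ equal parts and move each division point to a nearest node. Since $r=o(\rho)$, this gives a walk in $G$ of length at most $d(1+6r/\rho)$. □

Let $\mathrm{LP}_0\le\mathrm{LP}$ be the value of the relaxation on the complete Euclidean graph.

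**Theorem 3.** *Consider the instances of Definition 1 with any $K\ge1$. For each $\delta>0$, an algorithm polynomial in $n$ and $K$ whp finds an integer solution of cost at most $(1+\delta)\mathrm{LP}_0$. In particular, $\mathrm{OPT}/\mathrm{LP}\to1$ in probability.*

*Proof.* Compute the greedy spanner of the points with stretch $1+\delta/2$. Its total length is at most $C_\delta$ times that of a minimum spanning tree [17], hence at most $C_\delta\sqrt n$. The relaxation on the spanner has value at most $(1+\delta/2)\mathrm{LP}_0$.

Solve it, round all capacities up, and replace each spanner edge by a shortest path of $G$. Rounding costs at most $C_\delta\sqrt n$, and the replacement costs a factor $1+o(1)$ by Lemma 2. Finally, [1] applied to the first scenario gives $\mathrm{LP}_0\ge c\sqrt{nN}$ whp. □

### 3.2 Reduction to White Noise

Let $\mathcal L$ be the set of maps $\varphi:\mathbb R^2\to\mathbb R^K$ with $\|\varphi(x)-\varphi(y)\|_1\le|x-y|$. A map with this property on a square extends to the plane by nearest-point projection. A Lipschitz map belongs to $\mathcal L$ exactly when
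$$\|\nabla\varphi\|:=\max_{|\theta|=1}\sum_q|\nabla\varphi_q\cdot\theta|\le1\quad\text{a.e.}$$
The average of $|z\cdot\theta|$ over unit vectors $\theta$ is $2|z|/\pi$. Hence
$$\sum_q|\nabla\varphi_q|\le\pi/2\quad\text{a.e., for every }\varphi\in\mathcal L.\tag{4}$$
Put $\mu_q=\sum_ib^q_i\delta_{X_i}$ and $\langle\mu,\varphi\rangle=\sum_q\int\varphi_q\,d\mu_q$, and let $\mathrm{LP}_*=\sup_{\varphi\in\mathcal L}\langle\mu,\varphi\rangle$.

**Lemma 4.** *For each $\delta>0$, whp $\mathrm{LP}_*\le\mathrm{LP}_0\le(1+\delta)\mathrm{LP}_*+C_\delta\sqrt{nN}$.*

*Proof.* By linear programming duality, $\mathrm{LP}_0$ is the maximum of $\langle\mu,\varphi\rangle$ over maps defined on the nodes only and satisfying the same Lipschitz condition. This gives the first inequality.

Take such a map. Let $\hat\varphi(x)$ be its value at a node nearest to the projection of $x$ onto $\Omega$. By Lemma 2,
$$\|\hat\varphi(x)-\hat\varphi(y)\|_1\le|x-y|+2r.$$
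Convolve $\hat\varphi$ with a smooth bump of radius $Rr$, where $R\ge1$. The result $\tilde\varphi$ satisfies the same inequality and is within $3Rr$ of $\hat\varphi$. Its second directional derivatives have $\ell_1$-norm at most $C/(Rr)$.

A difference quotient with step $\sqrt R\,r$ now gives $\|\nabla\tilde\varphi\|\le1+C/\sqrt R$. Also $|\langle\mu,\hat\varphi-\tilde\varphi\rangle|\le3Rrn$. Choose $R$ large in terms of $\delta$. □

Let $W,W_1,\dots,W_K$ be independent white noises on the plane. Thus $W(f)$ is a centered Gaussian variable of variance $\|f\|_2^2$, linear in $f$. For a set $S$ we write $W(S)=W(1_S)$, and $|S|$ is its area.

Put $h=N^{10}/\sqrt n$, and let $\kappa$ be a fixed smooth probability density rescaled to the disc of radius $h$. For a scalar function $\varphi$ define
$$\varphi^h=\Big(\varphi*\kappa-\int_\Omega\varphi*\kappa\Big)1_\Omega .$$

Let $\Omega'=[-1,2]^2$. For Lipschitz $\varphi$, integration along segments expresses $\varphi(x)$ minus its mean on $\Omega'$ as an integral of $\nabla\varphi(y)$ against a kernel bounded by $C/|x-y|$ (see the proof of [11, Lemma 7.16]). Convolving and centering gives vector-valued kernels $\Gamma_y$, supported on $\Omega$ and of mean zero, such that for $x\in\Omega$
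$$\varphi^h(x)=\int_{\Omega'}\Gamma_y(x)\cdot\nabla\varphi(y)\,dy,\qquad|\Gamma_y(x)|+h|\nabla\Gamma_y(x)|\le\frac C{|x-y|+h}.\tag{5}$$
In particular, $\|\Gamma_y\|_2^2\le CN$. The formula
$$W(\varphi^h)=\int_{\Omega'}W(\Gamma_y)\cdot\nabla\varphi(y)\,dy\tag{6}$$
defines $W(\varphi^h)$ simultaneously for all Lipschitz $\varphi$. Our Gaussian problem is
$$T=\sup_{\varphi\in\mathcal L}\sum_qW_q(\varphi_q^h).$$
Each variable in this supremum has variance at most 2. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}T\le2.\tag{7}$$

Partitions below are countable, consist of convex sets, and ignore null sets. Let $\Pi_{\mathcal P}$ denote averaging over the members of $\mathcal P$. A partition of $\Omega$ is *fine* if its members of diameter above $h/N$ have total area at most $n^{-2}$.

A random partition is *explored* if it arises from finitely many refinements, each determined by the values of $W$ on the earlier partitions. Given all these values and the values on the final partition, $W$ is still a white noise on the functions with mean zero on every final member. This follows by induction from the independence of orthogonal Gaussian components.

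**Lemma 5.** *Let $\mathcal P_q$ be explored for $W_q$, and condition on all revealed values. If all $\mathcal P_q$ are fine, then*
$$\mathbb E\int_{\Omega'}\max_q\big|W_q(\Gamma_y-\Pi_{\mathcal P_q}\Gamma_y)\big|\,dy\le C.$$

*Proof.* By (5), the small members contribute at most $C/N$ to $\|\Gamma_y-\Pi_{\mathcal P_q}\Gamma_y\|_2^2$. The others contribute at most $Ch^{-2}n^{-2}$. The expected maximum of the $K$ Gaussian vectors is thus at most $C\sqrt{p/N}\le C$. □

The last step of the reduction uses standard couplings and is proved in the Appendix.

**Lemma 6.** *The instance and the noises can be coupled so that whp $|\mathrm{LP}_*-\sqrt{\tau n}\,T|=o(\Lambda)$.*

## 4 Upper Bound

We route each scenario separately, from large scales to small ones. Where the flow is already large, we use cells that are short in the direction of the flow and long across it. New flow then mostly turns the flow vector and hardly lengthens it.

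### 4.1 Routing inside a Cell

Let $\mathcal P$ be a partition of a convex set $Q$, and put $w_S=W(S)-|S|W(Q)/|Q|$ for $S\in\mathcal P$. A *routing* is a vector field $\xi$ on $Q$ that is linear in $(w_S)$, is affine on each $S$, and satisfies
$$\int_Q\xi\cdot\nabla\varphi=W(\Pi_{\mathcal P}\varphi-\Pi_{\{Q\}}\varphi)\quad\text{a.s., for each Lipschitz }\varphi.\tag{8}$$
We write $\xi_S$ for the affine function on the plane that agrees with $\xi$ on $S$. The dilate of $S$ about its center by a factor $t$ is $tS$.

Our building block is the *tent* between two adjacent squares $S,S'$ of side $\ell$. This field points from $S$ to $S'$, has size $1/\ell$ on the common side, and decreases linearly to zero at the two opposite sides. Its integral against $\nabla\varphi$ is the mean of $\varphi$ on $S'$ minus the mean on $S$. We say that it moves a unit from $S$ to $S'$.

The *Whitney partition* of $Q$ consists of the maximal dyadic squares $S$ whose distance from the complement of $Q$ is at least ten times their side $\ell(S)$. By maximality, every point of $S$ has distance between $10\ell(S)$ and $23\ell(S)$ from the complement. Hence the sides of touching squares differ by a factor of at most 2.

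**Lemma 7.** *If $Q$ has area 1 and diameter at most $D$, then its Whitney partition has a routing with $\mathbb E|\xi_S(x)|^2\le C_D$ for all $S$ and all $x\in2S$.*

*Proof.* A unit can be moved between any two squares that share a boundary segment. For equal sizes, use a tent. Otherwise, one side of the larger square is covered by two squares of half its size. The analogous tent moves half a unit to each of them, and a second tent moves one half across. These fields are affine on each square and bounded by $C/\ell$.

Let $S_0$ contain the center of a largest disc in $Q$, so that $\ell(S_0)\ge c_D$. Join $S_0$ to $S$ by a segment that avoids all corners, and add up the moves along it. This gives a field $F_S$ that moves a unit from $S_0$ to $S$. Each square takes part in a bounded number of these moves.

The distance to the complement is concave on $Q$. At a point $z$ of the segment it is therefore at least $c_D(\ell(S)+\operatorname{dist}(z,S))$. Consequently, if $F_S$ is nonzero on a square $S'$, then all of $S$ lies within $C_D\ell(S')$ of $S'$.

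Put $\xi=\sum_Sw_SF_S$. The squares $S$ that contribute to $\xi_{S'}$ have total area at most $C_D\ell(S')^2$. Their affine pieces on $S'$ are bounded by $C/\ell(S')$ on $2S'$. Since $\operatorname{Var}\sum_Sa_Sw_S\le\sum_Sa_S^2|S|$, the variance bound follows. The series converges in mean square, and summing the identities for the $F_S$ gives (8). □

**Lemma 8.** *Let $H=\log M$. The partition of the unit square into $M^2$ equal squares has a routing with the following property. For every unit vector $\zeta$, the numbers $v_S=\max_{x\in12S}\operatorname{Var}(\zeta\cdot\xi_S(x))$ satisfy*
$$\max_Sv_S\le\frac4\pi H+C\sqrt H,\qquad\frac1{M^2}\sum_Sv_S\le\frac H{4\pi}+C\sqrt H.$$

*Proof.* Let $\Delta$ be the positive semidefinite Laplacian of the $M\times M$ grid graph, and solve $\Delta u=w$. Let $\xi$ be the sum, over adjacent pairs, of $u_{S'}-u_S$ times the tent from $S$ to $S'$. Summation by parts gives (8).

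The normal component of $\xi$ on the common side $e$ is $t_e=M(u_{S'}-u_S)$. On the boundary we put $t_e=0$. The orthonormal eigenvectors of $\Delta$ are products of cosines, with amplitude at most $2/M$ and eigenvalues
$$\lambda_{ab}=4\sin^2\frac{\pi a}{2M}+4\sin^2\frac{\pi b}{2M},\qquad0\le a,b<M.$$
The nonconstant coefficients of $Mw$ in this basis are independent standard Gaussians. Moreover,
$$\sigma:=\sum_{(a,b)\ne(0,0)}\frac1{M^2\lambda_{ab}}=\sum_{(a,b)\ne(0,0)}\frac1{\pi^2(a^2+b^2)}+O(1)=\frac H{2\pi}+O(1).$$
Expanding in the basis gives $\sum_e\operatorname{Var}t_e=M^2\sigma$ and $\operatorname{Var}t_e\le4\sigma$.

A second difference in one coordinate multiplies each eigenvector by a number of modulus at most $\lambda_{ab}$. Hence the difference of the values $t_e$ on two opposite sides of a square has variance at most 1. It follows that, for $x\in12S$, the value $\xi_S(x)$ differs from the value at the center of $S$ by a vector of bounded variance.

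Each coordinate of the central value is the mean of two values $t_e$. Its covariance matrix thus has trace at most $8\sigma$, and the average trace is at most $\sigma$. By the symmetries of the square, the average covariance matrix is a multiple of the identity. It is therefore at most $(\sigma/2)I$. □

A *cell* is a parallelogram $Q=x_Q+\ell L[-\frac12,\frac12]^2$ with $\det L=1$. Its *shape* is $P=LL^{\mathsf T}$, and we write $P[\zeta]=\zeta^{\mathsf T}P\zeta$. Every positive definite matrix of determinant 1 is a shape.

Under the substitution $x=x_Q+\ell Ly$, a routing $\xi(y)$ becomes the routing $L\xi(y)$. So variance bounds for squares carry over to cells of shape $P$, with $P[\zeta]$ in place of $|\zeta|^2$.

### 4.2 Choosing the Shapes

Let $\nu$ be the probability measure on $\mathbb R^2$ with density proportional to $e^{-|\zeta|^4/4}$. Define
$$U(z)=\int e^{z\cdot\zeta}\,d\nu(\zeta),\qquad d\nu_z=\frac{e^{z\cdot\zeta}}{U(z)}\,d\nu .$$

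**Lemma 9.** *For each $\delta>0$ we have $U(z)\ge c_\delta\exp\big((1-\delta)\frac34|z|^{4/3}\big)$. For every $z$ there is a shape $P_z$ with*
$$\int P_z[\zeta]\,d\nu_z\le2,\qquad\int e^{cP_z[\zeta]}\,d\nu_z\le C.$$

*Proof.* Rotate so that $z=(s^3,0)$ with $s\ge0$. Expectations in this proof refer to $\nu_z$, and $m_i=\mathbb E\zeta_i^2$. Integration by parts in the first coordinate and in the polar angle gives
$$s^3=\mathbb E\,|\zeta|^2\zeta_1,\qquad\mathbb E\zeta_1=s^3m_2 .$$
The conditional mean of $\zeta_1$ given $|\zeta|$ increases with $|\zeta|$. Chebyshev's correlation inequality yields $s^3\ge\mathbb E|\zeta|^2\,\mathbb E\zeta_1\ge s^3m_1m_2$. Thus $m_1m_2\le1$, and by continuity this also holds for $s=0$. Take
$$P_z=\operatorname{diag}\big(\sqrt{m_2/m_1},\sqrt{m_1/m_2}\big)\preceq\operatorname{diag}(1/m_1,1/m_2).$$
Then $\mathbb EP_z[\zeta]=2\sqrt{m_1m_2}\le2$.

Next write $\zeta=(s,0)+y/(1+s)$. We have
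$$\tfrac14|\zeta|^4-z\cdot\zeta+\tfrac34s^4=\tfrac14(|\zeta|^2-s^2)^2+\frac{s^2|y|^2}{2(1+s)^2}.$$
Uniformly in $s$, the right side is at most $C$ for $|y|\le1$ and at least $c|y|^2-C$ everywhere. For the latter bound, use the second term when $s\ge1$ and the first when $s<1$.

Hence $U(z)\ge c(1+s)^{-2}e^{3s^4/4}$, which gives the first claim. Also, the density of $y$ is at least $c$ on the unit disc and at most $Ce^{-c|y|^2}$ everywhere. The lower bound on the density gives $m_1\ge c(1+s)^2$ and $m_2\ge c(1+s)^{-2}$. Therefore $P_z[\zeta]\le C(1+|y|^2)$, and the exponential moment is bounded. □

### 4.3 Construction of the Flow

**Lemma 10.** *For each $\delta\in(0,1/10)$ there is $\varepsilon_0>0$ such that the following holds for $N^{-2}\le\varepsilon\le\varepsilon_0$ and large $n$. There are an explored partition $\mathcal P$ of $\Omega$ and a field $J$ that satisfy (8) with $Q=\Omega$, and*
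$$\mathbb E\int_\Omega U(\sqrt\varepsilon J)\le C\exp\Big(\varepsilon N\Big(\frac1{8\pi}+3\delta\Big)\Big).\tag{9}$$
*The partition is fine with probability at least $1-e^{-N^2}$.*

*Proof.* We choose $M\ge12$ large in terms of $\delta$, put $H=\log M$, and then choose $\varepsilon_0$ small. Start with the cell $\Omega$ and $J=0$, and perform $k=\lceil N/(2H)\rceil$ rounds. The field $J$ always agrees with an affine function $J_Q$ on each current cell $Q$.

*One round.* Let $Q$ have shape $P$. Put $z=\sqrt\varepsilon J_Q(x_Q)$ and $\vartheta=\delta/6$. There is a shape $P'$ with
$$\vartheta P\preceq P'\preceq\vartheta P+P_z.\tag{10}$$
Indeed, an area-preserving change of coordinates makes $P=I$ and $P_z=\operatorname{diag}(t,1/t)$ with $t\ge1$. Take $P'=\operatorname{diag}(t',1/t')$ with $t'=\min(t,1/\vartheta)$.

In coordinates where $P'=I$ and $|Q|=1$, the diameter of $Q$ is at most $\sqrt{2/\vartheta}$. In these coordinates, take the Whitney partition of $Q$ and cut each of its squares into $M^2$ equal squares. These are the children of $Q$, and all of them have shape $P'$. Add the routings of Lemmas 7 and 8 to $J$. The identities (8) telescope over the rounds.

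Pick a child $Q'$ with probability proportional to its area, and then a uniform point $x\in12Q'$. This point lies in $Q$ and has mean $x_Q$. For fixed $(Q',x)$ and given the earlier rounds, $\zeta\cdot(J_{Q'}(x)-J_Q(x))$ is a centered Gaussian. Write its variance as $vP'[\zeta]$, where $v$ depends on $(Q',x,\zeta)$. The two routings are independent, so for large $M$ and every $\zeta\ne0$,
$$v\le2H,\qquad\mathbb E_{Q',x}\,v\le(1+\delta)\frac H{4\pi}.\tag{11}$$

*The potential.* Define
$$\Psi(Q)=\frac1{|12Q|}\int_{12Q}\int\exp\big(\sqrt\varepsilon\,\zeta\cdot J_Q(x)+\varepsilon\delta HP[\zeta]\big)\,d\nu(\zeta)\,dx.$$
The dilation pays for the variation of $J$ inside $Q$, and the quadratic term pays for a shape that lags behind its target. We claim that, given the earlier rounds,
$$\mathbb E\,\Psi(Q')\le\Big(1+\varepsilon H\Big(\frac1{4\pi}+5\delta\Big)\Big)\Psi(Q).\tag{12}$$

Fix $\zeta$ and put
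$$a_1=\sqrt\varepsilon\,\zeta\cdot(J_Q(x)-J_Q(x_Q)),\qquad a_2=\tfrac13\varepsilon\delta HP[\zeta],\qquad a_3=\varepsilon(v/2+\delta H)P_z[\zeta].$$
Integrate out the new noise and use (10) together with $v/2+\delta H\le2H$. The integrand of $\Psi(Q')$ then has mean at most
$$e^{z\cdot\zeta}e^{a_1+a_2+a_3}\le e^{z\cdot\zeta}\,\tfrac13\big(e^{3a_1}+e^{3a_2}+e^{3a_3}\big).$$

Let $y=\max_Q|a_1|$. Since $a_1$ has mean zero, $\mathbb E_{Q',x}e^{3a_1}\le\cosh3y$. Let $B$ be the average of $e^{a_1}$ over $12Q$. One of the two side directions of $Q$ accounts for at least half of $y$, so
$$B\ge\frac{\sinh6y}{6y}\ge\cosh3y.$$
Both $B$ and $e^{3a_2}$ are at least 1, so $(B+e^{3a_2}+1)/3\le Be^{3a_2}$. The integral of $e^{z\cdot\zeta}Be^{3a_2}$ against $\nu$ is exactly $\Psi(Q)$. Thus
$$\mathbb E\,\Psi(Q')\le\Psi(Q)+U(z)\int\mathbb E_{Q',x}\frac{e^{3a_3}-1}3\,d\nu_z.$$

Now use $(e^{3a}-1)/3\le a+2a^2e^{3a}$ for $a\ge0$. By (11) and Lemma 9, the linear term contributes at most $\varepsilon H(1/(4\pi)+4\delta)$ to the integral. Since $a_3\le2\varepsilon HP_z[\zeta]$, the other term contributes at most $C\varepsilon^2H^2\le\delta\varepsilon H$ when $\varepsilon_0$ is small. Finally $U(z)\le\Psi(Q)$, which proves (12).

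*Conclusion.* We have $\Psi(\Omega)\le C$. Iterating (12) bounds $\mathbb E\sum_{Q\in\mathcal P}|Q|\Psi(Q)$ by the right side of (9). By convexity, the average of $U(\sqrt\varepsilon J)$ over $Q$ is at most $\Psi(Q)$. This proves (9).

Every final cell has area at most $M^{-2k}\le1/n$, so its squared diameter is at most $2\operatorname{tr}P/n$. A diameter above $h/N$ forces $\operatorname{tr}P\ge N^{18}/2$. Jensen's inequality then gives
$$\Psi(Q)\ge\exp(c\varepsilon\delta H\operatorname{tr}P)\ge\exp(c\delta N^{16}).$$
The expected area of such cells is at most $\exp(CN-c\delta N^{16})$, and Markov's inequality finishes the proof. □

**Lemma 11.** *For large $n$ we have $\mathbb ET\le C\sqrt N\,p^{1/4}$. For each $\delta\in(0,1/10)$ there are $K_0$ and $\eta>0$ such that, for large $n$ and $K_0\le K\le n^\eta$,*
$$\mathbb ET\le(1+C\delta)\sqrt{\pi N/8}\;p^{1/4}.$$

*Proof.* Apply Lemma 10 to each $W_q$, obtaining $\mathcal P_q$ and $J_q$. Whp all the partitions are fine. In (6), split $\Gamma_y$ into $\Pi_{\mathcal P_q}\Gamma_y$ and the remainder.

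By (8), (5) and Fubini's theorem, the first parts contribute $\sum_q\int_\Omega J_q\cdot\nabla(\varphi_q*\kappa)$. We bound this with (4), and the remainder with (4) and Lemma 5. Whp,
$$T\le\frac\pi2\int_\Omega\max_q|J_q|+N^{1/4}.$$
Let $R=\mathbb E\int_\Omega\max_q|J_q|$. By (7), it follows that $\mathbb ET\le(1+o(1))\frac\pi2R+2N^{1/4}$.

Bound the maximum of the $U(\sqrt\varepsilon J_q)$ by their sum. Lemma 9, Jensen's inequality and (9) give
$$(1-\delta)\tfrac34(\sqrt\varepsilon R)^{4/3}\le p+\varepsilon N\Big(\frac1{8\pi}+3\delta\Big)+C_\delta .$$
For the first claim, fix $\delta$ and take $\varepsilon=\varepsilon_0p/(AN)$. For the second, take $\varepsilon=16\pi p/N$, which is admissible for small $\eta$. For large $K_0$, the right side is then at most $3(1+C\delta)p$. Hence $R\le(1+C\delta)\sqrt{N/(2\pi)}\,p^{1/4}$. □

## 5 Lower Bound

We build one potential for each scenario. Its gradient is a multiplicative cascade, made as uneven as the law of large numbers over $K$ scenarios permits.

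### 5.1 Potentials inside a Cell

Cut the unit square into $M^2$ equal squares, and cut each of them along its rising diagonal. Again let $H=\log M$.

**Lemma 12.** *There are finitely many orthonormal functions $f_i$, of mean zero and constant on the triangles, and continuous functions $\psi_i$, affine on the triangles and zero on the boundary of the unit square, such that*
$$\sum_i\|\partial_1\psi_i\|_2^2=\sum_i\|\partial_2\psi_i\|_2^2=1,\qquad\gamma:=\sum_i\int f_i\psi_i\ge\sqrt{(H-C)/\pi}$$
*for all large $M$.*

*Proof.* Let $(f_i)$ be an orthonormal basis of the first function space, and let $\Pi$ be the orthogonal projection onto it. Call the second space $\mathcal V$. Define $\psi_i^0\in\mathcal V$ by $\int\nabla\psi^0_i\cdot\nabla v=\int f_iv$ for all $v\in\mathcal V$. Put
$$e=\sum_i\int f_i\psi_i^0=\sum_i\|\nabla\psi_i^0\|_2^2 .$$
By the symmetry exchanging the coordinates, each partial derivative accounts for $e/2$. So $\psi_i=\sqrt{2/e}\,\psi_i^0$ has the required normalization, and $\gamma=\sqrt{2e}$.

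For $1\le a,b<M$, let $v_{ab}\in\mathcal V$ interpolate $2\sin(\pi ax_1)\sin(\pi bx_2)$. The Dirichlet form on $\mathcal V$ is that of the five-point Laplacian. Hence the $\nabla v_{ab}$ are orthogonal, with squared norms $M^2\lambda_{ab}\le\pi^2(a^2+b^2)$. Comparison with the sine product gives
$$\|\Pi v_{ab}\|_2^2\ge1-C(a+b)/M-C/(ab)^2.$$
By Parseval's identity,
$$e=\sum_{a,b}\frac{\|\Pi v_{ab}\|_2^2}{\|\nabla v_{ab}\|_2^2}\ge\frac H{2\pi}-C.\qquad\square$$

### 5.2 One Scenario

**Lemma 13.** *For each $\delta\in(0,1/10)$ there are $K_0$ and $\eta>0$ such that the following holds for large $n$ and $K_0\le K\le n^\eta$. There is a Lipschitz function $\varphi$, depending on $W$ and on independent randomness, such that*

1. *$|\nabla\varphi|\le2K^{1-\delta}$;*
2. *$\mathbb E|\nabla\varphi(x)\cdot\theta|\le\frac2\pi(1+2\delta)$ for all $x$ and all unit vectors $\theta$;*
3. *$\mathbb E\,W(\varphi^h)\ge(1-C\delta)\sqrt{N/(2\pi)}\,p^{1/4}$.*

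*Proof.* Choose $M$ large in terms of $\delta$. Choose a bounded odd function $\chi$ with $\mathbb E\chi(g)^2=1$ and $\mathbb Eg\chi(g)\ge1-\delta$ for a standard Gaussian $g$. For independent standard Gaussians $g_i$ and a uniform point $y$ of the unit square, put
$$(\xi_1,\xi_2)=\sum_i\chi(g_i)\nabla\psi_i(y).$$
This vector is centered and bounded by $C_\delta$, and $\mathbb E\xi_1^2=\mathbb E\xi_2^2=1$. Set
$$k=\Big\lfloor\frac{(1-2\delta)N}{2H}\Big\rfloor,\qquad\alpha^2=\frac{2(1-2\delta)p}k,\qquad\beta_j^2=\frac1{2(j+\delta k)}.$$
A small $\eta$ makes $\alpha$ as small as we wish, and a large $K_0$ ensures $\beta_j\le\alpha$.

*Construction.* A rectangle $Q$ of generation $j$ carries a constant gradient $Z$. Its sides parallel and perpendicular to $Z$ have lengths $t\beta_j$ and $t\alpha$ for some $t>0$.

Start with the function $Z_0\cdot x$, where $Z_0$ has length $\delta^{1/4}$ and a uniform direction. Tile the plane by a uniformly shifted grid of rectangles of generation 0 and area $N^{-4}$. Their diameters are below $1/N$.

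Identify a rectangle $Q$ of generation $j<k$ with the unit square, with the first axis along $Z$. On $Q$ define
$$f_i^Q=|Q|^{-1/2}f_i,\qquad\psi_i^Q=|Z|\,t\alpha\beta_j\,\psi_i,$$
and add $\sum_i\chi(W(f_i^Q))\psi_i^Q$ to the function. The $f_i^Q$ are orthogonal to all test functions of earlier generations, so the $W(f_i^Q)$ are fresh independent standard Gaussians. In complex notation, the new gradient on each triangle is $Z\omega_j$, where
$$\omega_j=1+\alpha\xi_1+\mathrm i\beta_j\xi_2 .$$

Partition each triangle into rectangles of generation $j+1$. To do so, take its Whitney partition in coordinates where these rectangles are squares, by a rule that commutes with translations and rotations.

The gradient has turned by at most $C_\delta\beta_j$, and the aspect ratio is $\alpha/\beta_j$. So the change of coordinates between the two generations differs from the identity by at most $C_\delta\alpha+o(1)$, and the triangle is still nearly isosceles and right-angled. For a uniform point of the triangle, let $Y_j\ge0$ be the logarithm of the ratio between the area of the triangle and that of the new rectangle containing the point. A boundary strip of relative width $u$ has relative area at most $Cu$. Hence $\mathbb EY_j\le C$, independently of $M$.

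Call a rectangle *active* if it and all its ancestors have area at least $n^{\delta-1}$ and satisfy $|Z|\le K^{1-\delta}$. Let $\varphi$ be $Z_0\cdot x$ plus the contributions of the active rectangles only. This sum is locally finite. Since $|\omega_j|\le2$, property 1 holds.

*The gradient at a point.* Fix $x$, let $Q_j$ be the rectangle of generation $j$ containing it, and let $Z_j$ be the gradient carried by $Q_j$. Condition on $Z_0$, on the Gaussians of $Q_0,\dots,Q_{j-1}$, and on the place of each of $Q_1,\dots,Q_j$ within its parent. Because of the random shift, the relative position of $x$ in $Q_j$ is then uniform. So $\omega_j$ is independent of this history, and the law of the process does not depend on $x$.

Expanding the modulus gives $\mathbb E|\omega_j|=1+\frac12\beta_j^2(1+O_\delta(\alpha))$. For small $\eta$ and large $n$, it follows that
$$1-\delta\le\frac{\mathbb E|Z_j|}{(j/k+\delta)^{1/4}}\le1+\delta\qquad(0\le j\le k).\tag{13}$$
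The sequence $|Z_j|$ is a submartingale, and $\nabla\varphi(x)$ is $Z_j$ at a stopping time. Its law is rotation invariant. Property 2 follows from (13) with $j=k$.

*Little is lost by stopping.* Let $\tilde{\mathbb P}$ have density $|Z_k|/\mathbb E|Z_k|$. Then
$$\mathbb E\big[|Z_j|;\,Q_j\text{ active}\big]=\mathbb E|Z_j|\cdot\tilde{\mathbb P}(Q_j\text{ active}).$$
Under $\tilde{\mathbb P}$ the variables $\log|\omega_j|$ are independent. Use $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$ with $u=|\omega_j|-1$. This shows that their means lie between 0 and $(1+\delta)\alpha^2/2+\beta_j^2$, and that their variances are at most $C\alpha^2$.

The sum of the means is at most $(1-\delta-2\delta^2)p+C_\delta$. For large $K_0$, Kolmogorov's inequality gives
$$\tilde{\mathbb P}\big(\max_j|Z_j|>K^{1-\delta}\big)\le\frac C{\delta^4p}\le\delta.$$

The change of measure does not affect the law of $Y_j$ given the history, the new Gaussians and the triangle containing $x$. Moreover,
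$$\log(1/|Q_k|)=4\log N+2kH+\sum_{j<k}(Y_j+\log2).$$
By Markov's inequality, $\tilde{\mathbb P}(|Q_k|<n^{\delta-1})\le C/(\delta H)\le\delta$. Thus every $Q_j$ is active with $\tilde{\mathbb P}$-probability at least $1-2\delta$.

*The objective value.* The linear function $Z_0\cdot x$ contributes zero in expectation. Given the earlier generations, an active rectangle contributes
$$\mathbb Eg\chi(g)\cdot\sum_i\int f_i^Q(\psi_i^Q)^h .$$
Without the superscript $h$, this sum would have the *nominal value* $\gamma\sqrt{\alpha\beta_j}\,|Z|\,|Q|$.

Suppose first that $Q\subset\Omega$. Centering has no effect, because $f_i^Q$ has mean zero. Convolution changes the sum by at most $h\sum_i\|\nabla\psi_i^Q\|_2\le C_\delta h\alpha|Z||Q|^{1/2}$. Since $|Q|\ge n^{\delta-1}$ and $\alpha/\beta_j\le C\sqrt p$, this is an $o(1)$ fraction of the nominal value.

Rectangles disjoint from $\Omega$ contribute nothing. Those meeting its boundary lie within $1/N$ of it, and each contributes at most $C_\delta$ times its nominal value in modulus. Altogether,
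$$\mathbb E\,W(\varphi^h)\ge(1-\delta-o(1))\,\gamma\sum_{j<k}\sqrt{\alpha\beta_j}\;\mathbb E\big[|Z_j|;\,Q_j\text{ active}\big].$$
By (13), each summand is at least $(1-C\delta)p^{1/4}/\sqrt k$. Finally, $\gamma\sqrt k\ge(1-C\delta)\sqrt{N/(2\pi)}$ by Lemma 12. This proves property 3. □

### 5.3 Combining the Scenarios

**Lemma 14.** *For each $\delta\in(0,1/10)$ there are $K_0$ and $\eta>0$ such that, for large $n$ and $K_0\le K\le n^\eta$,*
$$\mathbb ET\ge(1-C\delta)\sqrt{\pi N/8}\;p^{1/4}.$$

*Proof.* Apply Lemma 13 independently to each $W_q$, and put
$$\Phi=\frac{\pi}{2(1+5\delta)K}\,(\varphi_1,\dots,\varphi_K).$$
By property 3, $\mathbb E\sum_qW_q(\Phi^h_q)$ has the required size. It remains to make $\Phi$ feasible.

We always have $\|\nabla\Phi\|\le4K$. At a fixed point $x$, apply Bernstein's inequality with properties 1 and 2 to each direction in a $\delta$-net of the circle. This gives
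$$\mathbb P(\|\nabla\Phi(x)\|>1)\le u:=C_\delta\exp(-c_\delta K^\delta).$$

Let $F=(\|\nabla\Phi\|-1)^+$ on $[-2,3]^2$, and $F=0$ elsewhere. Let $\mathcal G$ be the closed set where the centered Hardy–Littlewood maximal function of $F$ is at most $\delta^3$. The weak maximal inequality gives $\mathbb E|\mathcal G^c|\le C_\delta Ku$.

If $|\mathcal G^c|>1$, put $\tilde\Phi=0$. Otherwise put $d(x)=\operatorname{dist}(x,\mathcal G)\le1$ and, for $x\in\Omega'$,
$$\tilde\Phi(x)=\frac1\pi\int_{|y|\le1}\Phi\big(x+\delta d(x)y\big)\,dy.$$
This map is Lipschitz. Almost everywhere on $\mathcal G$, its gradient equals $\nabla\Phi$ and has norm at most $1+\delta^3$.

For $x\notin\mathcal G$, the averaging disc lies in a disc of radius $2d(x)$ centered in $\mathcal G$. So the mean of $F$ on the averaging disc is at most $4\delta$. The chain rule gives $\|\nabla\tilde\Phi(x)\|\le(1+\delta)(1+4\delta)$. Hence $\tilde\Phi/(1+6\delta)$ extends to a member of $\mathcal L$.

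The two gradients differ on a subset of $\Omega'$ of expected area at most $C_\delta Ku$, and there by at most $CK$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\sum_qW_q\big((\Phi_q-\tilde\Phi_q)^h\big)\Big|\le C_\delta K^2\sqrt N\sqrt{Ku}\le\delta\sqrt N$$
for large $K_0$. □

## 6 The Price of Robustness

The preceding lemmas now give the main result.

**Theorem 15.** *Consider the instances of Definition 1, and let $\Lambda=\sqrt{\pi\tau/8}\,\sqrt{n\log n}\,(\log K)^{1/4}$.*

*(a) For every $\delta>0$ there are $K_0$ and $\eta>0$ such that, for $K_0\le K\le n^\eta$, whp*
$$(1-\delta)\Lambda\le\mathrm{LP}\le\mathrm{OPT}\le(1+\delta)\Lambda.$$
*In particular, $\mathrm{OPT}/\Lambda\to1$ in probability if $K\to\infty$ and $K=n^{o(1)}$.*

*(b) For every $A$ there is $C$ such that, for $2\le K\le n^A$, whp $\Lambda/C\le\mathrm{LP}\le\mathrm{OPT}\le C\Lambda$.*

*Proof.* Theorem 3, Lemmas 4 and 6, and (7) show that whp
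$$\sqrt{\tau n}\,\mathbb ET-o(\Lambda)\le\mathrm{LP}\le\mathrm{OPT}\le(1+\delta)^2\sqrt{\tau n}\,\mathbb ET+C_\delta\sqrt{nN}+o(\Lambda).$$
For large $K_0$ we have $C_\delta\sqrt{nN}\le\delta\Lambda$. Lemmas 11 and 14 then give (a), after rescaling $\delta$.

The upper bound in (b) follows from the first claim of Lemma 11. For the lower bound, take $K_0$ and $\eta$ from (a) with $\delta=1/2$. If $K<K_0$, keep one scenario and use [1]. If $K>n^\eta$, keep $\lfloor n^\eta\rfloor$ scenarios and use (a). □

The growth in $K$ stops once $K$ is superpolynomial.

**Theorem 16.** *For the instances of Definition 1 there is $c>0$ such that, for $n\le K\le\exp(c(\log n)^{3/2})$, whp $\mathrm{OPT}=\Theta(\sqrt n\,(\log n)^{3/4})$.*

*Proof.* The lower bound is Theorem 15(b), applied to $n$ of the scenarios.

For the upper bound we use the Leighton–Shor theorem in the form given in [21]. With probability at least $1-C\exp(-(\log s)^{3/2}/C)$, a set of $s$ independent uniform points can be matched to a fixed evenly spread set with all distances at most $C(\log s)^{3/4}/\sqrt s$. By a union bound, whp every scenario has a matching of sources to sinks with all distances at most $d=CN^{3/4}/\sqrt n$.

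Cut $\Omega$ into equal squares of side between $d$ and $2d$. Whp each contains between 1 and $Cnd^2$ nodes. Choose a hub in each square. Join every node to its hub with capacity 1, and join the hubs of touching squares with capacity $Cnd^2$, always along shortest paths of $G$. This network carries every matching, and by Lemma 2 it costs $O(nd)$. □

## 7 Conclusions and Future Research

On random Euclidean instances with $n\rho^2/\log n\to\infty$, the flow formulation of RND is asymptotically exact. Protection against $K\le n^{O(1)}$ independent scenarios costs a factor of order $(\log K)^{1/4}$, and the leading constant of the optimum is explicit when $K\to\infty$ and $K=n^{o(1)}$.

These results are asymptotic and give no numerical guarantee at the sizes tested in [3]. We have not determined the constant for fixed $K\ge2$ or for $K=n^a$ with fixed $a>0$. It would also be useful to treat the giant component at radius $2/\sqrt n$, and to decide whether the constructive phase of [3], which solves one minimum cost flow problem after another, attains the order $(\log K)^{1/4}$.

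## Appendix

### Proof of Lemma 6

Let $\mathcal D_j$ be the partition of $\Omega$ into squares of side $2^{-j}$, and write $\Pi_j=\Pi_{\mathcal D_j}$. Let $m$ be the least integer with $\sqrt2\,2^{-m}\le h/N$. Then $\mathcal D_m$ is fine and $2^m\le C\sqrt n/N^9$.

For a $K$-tuple $\sigma$ of additive set functions, put $a_j(\sigma)=\sum_{S\in\mathcal D_j}\max_q|\sigma_q(S)|$. For any bounded map $\psi:\Omega\to\mathbb R^K$,
$$|\langle\sigma,(\Pi_j-\Pi_{j-1})\psi\rangle|\le a_j(\sigma)\,\sup_x\|(\Pi_j-\Pi_{j-1})\psi(x)\|_1.\tag{14}$$
Since $\varphi^h$ has mean zero, this implies
$$\sup_{\varphi\in\mathcal L}|\langle\sigma,\Pi_m\varphi^h\rangle|\le C\sum_{j=1}^m2^{-j}a_j(\sigma).\tag{15}$$
We pass from $\langle\mu,\varphi\rangle$ to $\sqrt{\tau n}\sum_qW_q(\varphi^h_q)$ in four steps, each uniform over $\varphi\in\mathcal L$.

*Small scales.* Let $n_S$ be the number of nodes in $S$. Hoeffding's inequality for sampling without replacement gives $\mathbb E[\max_q|\mu_q(S)|\mid X]\le C\sqrt{pn_S}$. Hence $\mathbb Ea_j(\mu)\le C2^j\sqrt{np}$.

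Take $\psi=\varphi-\Pi_m\varphi^h$. Its constant part does not matter, because each $\mu_q$ has total mass zero. The supremum in (14) is at most $C\min(h,2^{-j})$. Sum (14) up to the first level with $4^j\ge n$. The part of $\psi$ beyond that level is at most $C/\sqrt n$ at each node. Therefore
$$\mathbb E\sup_{\varphi\in\mathcal L}|\langle\mu,\varphi-\Pi_m\varphi^h\rangle|\le C\sqrt{np}\,\log N=o(\Lambda).$$

*Independent balances.* Draw auxiliary balances independently, equal to $1$ and $-1$ with probability $\tau/2$ each and to 0 otherwise. Call the resulting measures $\mu'_q$. Obtain $b^q$ by changing as few entries as possible, choosing uniformly among the possibilities. By symmetry, $b^q$ has the law of Definition 1.

The number $D_q$ of changed entries satisfies $\mathbb E\max_qD_q\le C\sqrt{np}$. The changed entries are independent of the positions. By Chernoff's bound, whp each $S\in\mathcal D_j$ with $j\le m$ contains at most $2D_q4^{-j}+CN$ of them, for every $q$. By (15), replacing $\mu$ with $\mu'$ costs at most $C\max_qD_q+CN2^m$, which is $o(\Lambda)$ whp.

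*Gaussian balances.* By [14], a sum of $s$ independent copies of a bounded centered variable can be coupled with a Gaussian of the same variance so that the difference exceeds $C\log s+t$ with probability at most $Ce^{-ct}$.

Condition on the positions. Independently for each $q$ and each $S\in\mathcal D_m$, couple $\mu_q'(S)$ in this way with $\sqrt{\tau n_S}\,g_{q,S}$, where $g_{q,S}$ is a standard Gaussian. Multiplying each pair by a random sign makes its law symmetric. Choose the noises so that $W_q(S)=\sqrt{|S|}\,g_{q,S}$.

Whp, both $|g_{q,S}|$ and $|\sqrt{n_S}-\sqrt{n|S|}|$ are at most $C\sqrt N$ for all $q$ and $S$. So the errors $\sigma_q(S)=\mu_q'(S)-\sqrt{\tau n}\,W_q(S)$ are whp all bounded by $CN$. Given their absolute values, their signs are independent and uniform. Hoeffding's inequality then gives whp
$$|\sigma_q(S)|\le CN^{3/2}2^{m-j}\qquad\text{for all }q,\ j\le m,\ S\in\mathcal D_j.$$
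By (15), replacing $\mu'$ with $\sqrt{\tau n}\,(W_1,\dots,W_K)$ costs at most $CN^{5/2}2^m=o(\sqrt n)$.

*Removing the grid.* By (4), (6) and Lemma 5, replacing $\Pi_m\varphi^h$ with $\varphi^h$ costs at most $C\sqrt n$ in expectation.

All four errors are $o(\Lambda)$ whp. Taking the supremum over $\mathcal L$ proves the lemma. □
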